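# Sharp limits for Bayesian experimental design with auxiliary parameters: the Signal-to-Noise Ratio guarantee is optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Designs that maximize a signal-to-noise ratio (SNR) were recently shown to be quasi-optimal for the Expected Information Gain (EIG), with an additive loss that measures the non-Gaussianity of the model. We prove that, once auxiliary parameters are present, this loss is unavoidable in the worst case, leading constant included. The lower bound is unconditional. It holds for algorithms with unlimited computing time, an oracle that samples exactly from any posterior, and a number of adaptive linear measurements proportional to the dimension of the data. With $Q$ oracle calls, the SNR guarantee can be improved by at most about $2\ln Q$ nats, and nested Monte Carlo recovers $\ln Q$ on the same models. The construction also shows that two other simple methods have optimal worst-case guarantees: greedy selection that ignores the quantity of interest and, for sequential design, random sensor placement. Finally, for explicit Gaussian mixtures, it is NP-hard to retain any fixed fraction of the optimal information, even with any fixed multiple of the measurement budget.

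## 1 Introduction

Bayesian experimental design looks for a few measurements that are as informative as possible about a parameter $\theta$. Given observable data $Y\in\mathbb R^p$, one seeks a matrix $W$ with $m$ columns that maximizes the mutual information
$$\mathrm{EIG}(W)=I(\theta;W^\top Y).$$
Much of the literature treats the evaluation of this quantity as the main obstacle, and addresses it with nested sampling, variational approximations [8] or transport maps [15]. See [11] for a survey.

Doumbouya, Vidard and Zahm [6] avoid this evaluation. They bound the EIG by log-determinant ratios built from four covariance and Fisher information matrices. Maximizing their lower bound loses at most
$$\frac12\sum_{i=1}^m\ln(\alpha_i\beta_i)\tag{1}$$
nats, where $\alpha_i$ and $\beta_i$ measure the non-Gaussianity of $Y$ and of $Y|\theta$. Their framework covers auxiliary (nuisance) parameters and goal-oriented design, and they suggest tightening the bounds by transport-based preconditioning. This raises a basic question. Is (1) a defect of the method that better inference would remove, or is it intrinsic to the design problem?

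If all parameters are of interest and the sensors are conditionally independent, exact evaluation of the EIG yields a fraction $1-1/e$ of the optimum by greedy selection [13, 18]. We show that the situation is different with auxiliary parameters. Even when every inference problem is solved exactly at unit cost, **the constant (1) cannot be reduced by any fixed factor without exponentially many operations**. The same holds for the guarantee of a greedy method that never looks at the quantity of interest. As a consequence, no subexponential method for learning sequential policies, such as those in [9], can guarantee a better approximation ratio than random placement.

Several hardness results precede ours. Optimizing the value of information exactly is intractable in some graphical models with tractable inference [14]. Variable selection is hard to approximate [10], and the information bottleneck is NP-hard [2]. These results rest on complexity assumptions and do not treat general linear designs, for which gradient ascent is a standard method [5]. McAllester and Stratos [17] limit the estimation of mutual information from samples, an obstacle that our oracle removes.

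The closest unconditional results are the hidden-set lower bounds for submodular value oracles [21], whose hard functions our construction imitates. Here the algorithm also sees samples of the model, can condition on arbitrary events as in [3, 4], and can make arbitrary linear measurements. Masking a message with a random codeword is the idea behind wiretap coding [19].

Section 2 states the results. Section 3 builds the models and gives the two lemmas on which the oracle lower bounds rest. The proofs are in the appendices.

## 2 Problem statement and main results

Let $\theta$ be the parameter of interest, $\eta$ an auxiliary parameter and $Y\in\mathbb R^p$ the observable data. Our benchmark is the best choice of $m$ sensors,
$$\mathrm{OPT}_m=\max_{S\subset\{1,\dots,p\},\ |S|=m} I(\theta;Y_S).$$
The *regret* of a method is $\mathrm{OPT}_m$ minus the EIG it achieves. A lower bound on this regret also holds for the larger benchmark of all $p\times m$ matrices.

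Let $\mathcal I_Y$ and $\mathcal I_{Y|\theta}$ be the Fisher information matrices of $Y$ and $Y|\theta$ with respect to translations. Let $\alpha_i$ and $\beta_i$ be the eigenvalues, in decreasing order, of
$$\mathrm{Cov}(Y)\,\mathcal I_Y\qquad\text{and}\qquad \mathbb E[\mathrm{Cov}(Y|\theta)]\,\mathbb E[\mathcal I_{Y|\theta}].$$
By [6, Proposition 1], the design that maximizes $|W^\top\mathcal I_Y^{-1}W|/|W^\top\mathbb E[\mathrm{Cov}(Y|\theta)]W|$ has regret at most (1). This applies to a finite-valued $\theta$, since adding a small smooth jitter to it changes none of these quantities.

We compare this guarantee with algorithms that know the likelihood $\pi_{Y|\theta,\eta}$, have unlimited computing time, and use the following resources.

- **Inference oracle.** The prior of $(\theta,\eta)$ is given as a finite measure $\mu$, not necessarily normalized. A call consists of any bounded weight $h(\theta,\eta)\ge0$. The oracle returns an exact draw from the law proportional to $h\,\mathrm d\mu$, and an independent exponential variable $T_h$ with rate $\int h\,\mathrm d\mu$. If this integral vanishes, it returns only $T_h=\infty$.

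- **Measurements.** A *strategy* $\mathcal D$ chooses orthonormal vectors $w_1,\dots,w_k$ one at a time and reads each $w_t^\top Y$. Along the way it may randomize and make at most $Q$ oracle calls. Its *record* is $R=(W,W^\top Y)$, and $\mathrm{EIG}(\mathcal D)=I(\theta;R)$. A *batch* strategy chooses $W$ before any reading, so that $\mathrm{EIG}(\mathcal D)=\mathbb E[\mathrm{EIG}(W)]$.

Taking a likelihood for $h$ gives exact posterior samples, with or without conditioning on $\theta$. The oracle also removes nested sampling. For finite-valued $\theta$, simulate $(\theta,W^\top Y)$, let $a$ be the indicator of the simulated $\theta$, and let $b$ be the likelihood of the simulated data. Then $\ln(T_aT_b/(T_{ab}T_1))$ is an unbiased estimator of $\mathrm{EIG}(W)$ that costs five calls.

We work in the range
$$c^{-1}\ln p\le m\le k\le cp,\qquad 1\le Q\le\beta^{(1-\delta)m/4}.\tag{2}$$

**Theorem 2.1 (Main result).** For every $\beta>1$ and $\delta\in(0,1)$ there is $c>0$ with the following property. Under (2), for every strategy $\mathcal D$ with $Q$ calls and $k$ measurements, there is a model of the form
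$$Y=X+\varepsilon,\qquad X\sim\mathcal N(0,(\beta-1)I_p),\qquad \varepsilon\sim\mathcal N(0,I_p)\text{ independent of }(\theta,\eta,X),\tag{3}$$
such that $\alpha_i=1$ and $\beta_i\le\beta$ for all $i$, and
$$\mathrm{OPT}_m\ \ge\ (1-\delta)\frac m2\ln\beta-2\ln Q,\qquad \mathrm{EIG}(\mathcal D)\le e^{-cm}.$$

*Proof.* See Section C. ∎

For these models, (1) is at most $\frac m2\ln\beta$. The SNR guarantee is therefore asymptotically exact when $\ln p+\ln Q=o(m)$ and $k=o(p)$.

The theorem also limits preconditioning. Suppose a method returns bounds valid for all sensor designs, with gap at most $\gamma$. Maximizing its lower bound has regret at most $\gamma$. Hence no transport map computed with $e^{o(m)}$ calls can guarantee a gap below $(1-o(1))\frac m2\ln\beta$ on this class.

The dependence on $Q$ is correct up to the factor 2.

**Proposition 1 (Converse).** For models of the form (3), a batch strategy using $m$ sensors and $Q$ draws of $(\theta,X)$ or of $X|\theta$ has regret at most
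$$\Big(\frac m2\ln\beta-\ln Q\Big)_++C_\beta(\sqrt m+\ln p).$$

*Proof.* See Section D. ∎

For methods that only simulate the model, both terms of (1) are necessary.

**Corollary 1 (Simulation-based methods).** Let $\alpha\ge1$, $\beta>1$ and $\delta\in(0,1)$, and assume (2) with $c=c(\alpha,\beta,\delta)$ small enough. For every batch strategy that uses only $Q$ prior draws, there is a model with $\alpha_i\le\alpha$ and $\beta_i\le\beta$ on which its regret is at least
$$(1-\delta)\frac m2\ln(\alpha\beta)-4\ln Q.$$

*Proof.* See Section E. ∎

In Theorem 2.1 the full data contain much more information than any $m$ sensors. One might hope that the conservative problem, in which $m$ sensors retain almost everything, is easier. A natural baseline is to ignore the goal.

**Proposition 2 (Goal-blind greedy design).** Assume that $Y_1,\dots,Y_p$ are independent given $(\theta,\eta)$. Select $k$ sensors greedily for $F(S)=I(\theta,\eta;Y_S)$. The regret for $\theta$ is at most
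$$\frac m{m+k}\,I(\theta,\eta;Y).$$

*Proof.* The function $F$ is monotone and submodular [13]. Let $S_k$ be the greedy set, let $|S|=m$, and put $r=F(S_k\cup S)-F(S_k)$. By submodularity each greedy step gains at least $r/m$, so $I(\theta,\eta;Y)\ge kr/m+r$. Moreover $I(\theta;Y_S)-I(\theta;Y_{S_k})\le I(\theta;Y_S|Y_{S_k})\le r$. ∎

**Theorem 2.2 (A hidden sufficient design).** For every $\beta>1$ and $\delta\in(0,1)$ there is $c>0$ with the following property. Assume (2) and let $2\le M\le2\beta^{(1-\delta)m/2}/Q^2$. For every strategy $\mathcal D$ there is a model as in Proposition 2, with $\theta$ uniform on $M$ values, such that:

1. for some set $S$ of $m$ sensors, $Y_S$ determines $\theta$ with error probability at most $e^{-cm}$, and $H(\theta|Y_S)\le e^{-cm}$;
2. $I(\theta,\eta;Y)\le(1+\delta)\frac{m+k}2\ln\beta$;
3. $\mathrm{EIG}(\mathcal D)\le e^{-cm}$.

*Proof.* See Section F. ∎

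Taking the largest $M$ shows that the factor $m/(m+k)$ in Proposition 2 is optimal among subexponential methods. Taking $M=2$ shows that the obstruction already occurs for a one-bit quantity of interest. Since the record is almost independent of $\theta$, it affects every bounded decision loss on $\theta$ as well as the EIG.

Sequential design inherits the obstruction even when all parameters are of interest. In that setting, $k$ uniformly random sensors obtain at least a fraction $k/p$ of the total information, by submodularity.

**Corollary 2 (Sequential design).** For every $\delta\in(0,1)$ there is $c>0$ with the following property. Let $c^{-1}\ln p\le m\le k\le cp$ and $Q\le e^{cm}$. For every strategy $\mathcal D$ that reads $k$ sensors, there is a model $Y=G(\vartheta)+\varepsilon$, with $\varepsilon\sim\mathcal N(0,I_p)$, in which some sequential policy reading $m+1$ sensors gains $E^\star>0$ nats on $\vartheta$, while $\mathcal D$ gains at most $(1+\delta)\frac kpE^\star$.

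*Proof.* See Section G. ∎

The priors in these results have very large supports. Our last theorem concerns models with a short explicit description, for which posteriors are available in closed form.

**Theorem 2.3 (Gaussian mixtures).** Consider models in which $(\theta,\eta)$ is uniform on a listed finite set, and $Y|\theta,\eta$ is a centered Gaussian with a listed covariance between $I_p$ and $3I_p$. For every $K\ge1$ and $\delta\in(0,1)$, it is NP-hard, given such a model and $m$, to distinguish between the following cases:

- some $m$ sensors have EIG at least $H(\theta)-\delta$;
- every matrix with at most $Km$ columns has EIG at most $\delta H(\theta)$.

*Proof.* See Section H. ∎

## 3 Constructing the models

Fix $\beta$ and $\delta$, and put $\iota=\frac12\ln\beta$ and $\rho=\min(1,\delta\iota/10)$.

### 3.1 Sensors and codes

Divide $\mathbb R$ into $A$ intervals of equal $\mathcal N(0,\beta-1)$-probability, indexed by the letters $a\in\mathbb Z_A$. A sensor fed with the letter $a$ draws $X$ from this Gaussian conditioned on interval $a$, and returns $X+\varepsilon$. For a uniform letter, $X$ is exactly Gaussian, and the output carries
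$$\iota_A=\iota-I(X;X+\varepsilon|a)\ \ge\ \iota-\tfrac12\mathbb E[\mathrm{Var}(X|a)]$$
nats about the letter. We fix $A\ge2$ so large that $\iota_A\ge\iota-\rho$.

A model is specified by words $g_1,\dots,g_M\in\mathbb Z_A^p$ and a nonempty *code* $\mathcal C\subset\mathbb Z_A^p$. The prior $\mu$ is the counting measure on $\{1,\dots,M\}\times\mathcal C$. The $p$ sensors are fed independently with the letters of
$$u=g_\theta+\eta .$$
The algorithm knows everything except $\mathcal C$. If the draws within the intervals are counted as further auxiliary variables, this is an instance of the auxiliary parameter setting of [6].

Set
$$n=Q^2e^{2\rho m},\qquad N=Qe^{k(\iota+2\rho)},\qquad \kappa=nA^{-m},\qquad \lambda=NA^{-p}.$$
Under (2) we have $\ln n\le m(\iota-8\rho)\le m\ln A$. For $c$ small enough it follows that
$$m\le\frac{\rho p}{2A},\qquad \ln N\le\frac{\rho^2p}{2A^2},\qquad \lambda\le\kappa\le1.\tag{4}$$
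We use two random codes.

- **Null code**, with law $\mathbb P_0$. Each word is included independently with probability $\lambda$.
- **Planted code**, with law $\mathbb P_S$ for a uniformly random $m$-set $S$. Each element of $\mathbb Z_A^S$ is put in a set $\mathcal B$ independently with probability $\kappa$. Each word whose restriction to $S$ lies in $\mathcal B$ is then included independently with probability $\lambda/\kappa$.

Both codes have $N$ words on average, which is enough to mask $\theta$ from $k$ generic measurements. On $S$, however, the planted code takes at most $n$ values on average.

### 3.2 The planted set cannot be detected

A *probe* asks whether a word not yet probed belongs to $\mathcal C$, and *succeeds* if it does. An oracle call can be simulated exactly by probes, using an exponential race [16].

Give each word $\eta$ an independent exponential clock with rate $\sum_jh(j,\eta)$. Inspect the words in the order in which their clocks ring, and stop at the first member of $\mathcal C$. Return this word, its clock, and an index $j$ drawn proportionally to $h(j,\eta)$. This may take many probes, but **at most one of them succeeds**.

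**Lemma 1.** Consider a randomized procedure that makes any number of probes, of which at most $K\ge1$ succeed. The laws of its transcript satisfy
$$\mathbb E_S\,\|\mathbb P_S-\mathbb P_0\|_{\mathrm{TV}}\le 4K^2e^{\rho m}/n .$$

*Proof.* See Section A. ∎

In particular, the planted code is empty with probability at most $e^{-N}+4e^{-\rho m}$. We set all information gains to zero on that event.

**Lemma 2.** For any words $g_1,\dots,g_M$ and any strategy $\mathcal D$ with $Q$ calls and $k$ measurements, the average over planted codes satisfies
$$\mathbb E[\mathrm{EIG}(\mathcal D)]\le12(1+\ln M)\,e^{-\rho^2m/16}.$$

*Proof.* See Section B. ∎

## 4 Conclusion

With auxiliary parameters, finding a good design can be exponentially harder than solving every associated inference problem. The worst-case loss of subexponential methods is the one already certified by the SNR bounds, so a better guarantee needs structural assumptions beyond the four diagnostic matrices.

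These are worst-case statements. On the hard models the SNR design also fails, and for a particular physical model a better EIG estimator may well give a better design. Two questions remain open here: the exact coefficient of $\ln Q$, which lies between 1 and 2, and the role of the $\alpha_i$ when the inference oracle is available.

## A Proof of Lemma 1

By conditioning on its internal randomness, we may assume that the procedure is deterministic. Fix $S$, and call a *fibre* the set of $A^{p-m}$ words with a given restriction to $S$. Under $\mathbb P_S$ the fibres are independent.

A transcript with successful probes $\mathcal P$ and failed probes $\mathcal F$ has null probability $\lambda^{|\mathcal P|}(1-\lambda)^{|\mathcal F|}$. Under $\mathbb P_S$, a fibre with $r$ failures and no success contributes
$$1-\kappa+\kappa(1-\lambda/\kappa)^r\ge(1-\lambda)^r,$$
by Jensen's inequality. A fibre with $r$ failures and one success contributes $\lambda(1-\lambda/\kappa)^r$.

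Let $b_S$ count the pairs within $\mathcal P$ that share a fibre, and let $r_S$ count such pairs in $\mathcal P\times\mathcal F$. If $b_S=0$, the likelihood ratio is at least $(1-\lambda/\kappa)^{r_S}$. In all cases it is at least $1-b_S-(\lambda/\kappa)r_S$, so
$$\|\mathbb P_S-\mathbb P_0\|_{\mathrm{TV}}\le\mathbb E_0\big[b_S+(\lambda/\kappa)r_S\big].\tag{5}$$
Call two words *close* if they agree in more than $(1+\rho)p/A$ positions.

**Pairs that are not close.** Two words with $s$ agreements share a fibre with probability $\binom sm/\binom pm\le(s/p)^m$ over $S$. Here this is at most $e^{\rho m}A^{-m}$.

Under $\mathbb P_0$ the transcript is independent of $S$, and each probe succeeds with conditional probability $\lambda$. Therefore $\mathbb E_0|\mathcal F|\le K/\lambda$. These pairs contribute to the average of (5) at most
$$\Big(K^2+\frac\lambda\kappa\cdot K\cdot\frac K\lambda\Big)e^{\rho m}A^{-m}\le 2K^2e^{\rho m}/n.$$

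**Close pairs.** By Hoeffding's inequality and (4), the fraction of a fibre that is close to a given member is at most
$$\mathbb P\big(m+\mathrm{Bin}(p,1/A)>(1+\rho)p/A\big)\le e^{-\rho^2p/(2A^2)}\le1/N.$$
Each success thus contributes at most $(\lambda/\kappa)A^{p-m}/N=1/n$ to $(\lambda/\kappa)r_S$ through close pairs. The expected number of later successes that are close to it and lie in its fibre is at most $\lambda A^{p-m}/N\le1/n$. Close pairs contribute at most $2K/n$ in total. ∎

## B Proof of Lemma 2

We turn the strategy into a test between the null and planted codes.

**Step 1: the test.** Fix $\mathcal C\ne\emptyset$. For a record $(W,y)$, let $f_j(W,y)$ be the density at $y$ of $W^\top Y$ given $\theta=j$, with $W$ held fixed. Each choice of the strategy depends on $Y$ only through earlier readings. Hence $R$ has conditional density $f_j$ with respect to a measure $\nu$ that does not depend on $j$.

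For independent uniform indices $i,j$, define
$$\Delta=\mathbb E_{i,j}\int\frac{(f_i-f_j)^2}{f_i+f_j}\,\mathrm d\nu .$$
Let $\bar f$ be the average of the $f_j$. We have $f_i/\bar f\le M$, and $x\ln x\le(1+\ln M)(x-1)_+$ on $[0,M]$. Convexity and the Cauchy–Schwarz inequality give
$$\mathrm{EIG}(\mathcal D)\le\frac{1+\ln M}2\,\mathbb E_{i,j}\|f_i-f_j\|_{L^1(\nu)}\le(1+\ln M)\sqrt{\Delta/2}.\tag{6}$$

The test draws $i$ and $j$, and uses one call to draw $\eta$ uniformly from $\mathcal C$. It simulates $Y$ given $(i,\eta)$ and runs $\mathcal D$. It then makes two more calls, whose weights are the likelihood of the readings multiplied by $\mathbf 1_{\theta=i}$ and by $\mathbf 1_{\theta=j}$. It accepts if the first exponential variable is the smaller one.

The two rates are $|\mathcal C|f_i(R)$ and $|\mathcal C|f_j(R)$. By symmetry in $i,j$, the acceptance probability is
$$\mathbb E_{i,j}\int\frac{f_i^2}{f_i+f_j}\,\mathrm d\nu=\frac12+\frac\Delta4.\tag{7}$$
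If $\mathcal C$ is empty, the test tosses a fair coin and we put $\Delta=0$.

**Step 2: the null code.** Replace $(\eta,\mathcal C)$ by $(\eta,\mathcal C'\cup\{\eta\})$, where $\eta$ is a uniform word and $\mathcal C'$ is an independent null code. This reweights the joint law by $|\mathcal C|/N$. It changes probabilities by at most
$$\tfrac12\mathbb E_0\big||\mathcal C|/N-1\big|\le N^{-1/2}\le e^{-\rho k}.$$

Simulate the remaining $Q+2$ calls by probes. In the *decoupled run*, answer these probes from $\mathcal C'$ instead of $\mathcal C'\cup\{\eta\}$. With the same clocks and noise, the two runs coincide unless the decoupled run probes $\eta$.

In the decoupled run, $g_i+\eta$ is uniform and independent of $(i,j,\mathcal C')$. Thus $Y\sim\mathcal N(0,\beta I_p)$ is independent of them too. By symmetry in $i,j$, this run accepts with probability at most $1/2$.

To bound the probability of probing $\eta$, consider a reference run in which the readings $y_t$ are replaced by independent $\mathcal N(0,\beta)$ variables. There $\eta$ is independent of the probes, whose expected number is at most $(Q+2)/\lambda$. So $\eta$ is probed with probability at most $(Q+2)/N$.

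Since the $w_t$ are orthonormal, the log-likelihood ratio of the decoupled run to the reference run, given $X$ and all other randomness, is
$$k\iota+\frac1{2\beta}\sum_{t\le k}y_t^2-\frac12\sum_{t\le k}(y_t-w_t^\top X)^2 .$$
Adaptively chosen orthonormal coordinates of a standard Gaussian vector are independent standard Gaussians. Hence, in the decoupled run, $\sum y_t^2/\beta$ and $\sum(y_t-w_t^\top X)^2$ both have law $\chi_k^2$. The log-likelihood ratio therefore exceeds $k(\iota+\rho)$ with probability at most $2e^{-\rho^2k/8}$. Altogether,
$$\mathbb P_0(\text{accept})\le\frac12+e^{-\rho k}+2e^{-\rho^2k/8}+e^{k(\iota+\rho)}\frac{Q+2}N\le\frac12+6e^{-\rho^2k/8}.$$

**Step 3: the planted code.** The test has at most $Q+3\le4Q$ successful probes. By Lemma 1, planting changes its acceptance probability by at most $64e^{-\rho m}$. Since $k\ge m$, (7) gives $\mathbb E\Delta\le280e^{-\rho^2m/8}$. The lemma follows from (6) and Jensen's inequality. ∎

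## C Proof of Theorem 2.1

Let $g_1,\dots,g_M$ enumerate all $A^p$ words. For every nonempty code, $u=g_\theta+\eta$ is uniform, so (3) holds and $\alpha_i=1$. We have $\mathbb E[\mathrm{Cov}(Y|\theta)]\preceq\beta I_p$, and the additive noise gives $\mathcal I_{Y|\theta}\preceq I_p$. Thus $\beta_i\le\beta$.

Draw a planted code. Except with probability $O(e^{-\rho m})$, it is nonempty and $|\mathcal B|\le ne^{\rho m}$. Given $\theta$, the word $u_S$ takes at most $|\mathcal B|$ values. On this event,
$$I(\theta;Y_S)=I(u_S;Y_S)-I(u_S;Y_S|\theta)\ge m\iota_A-\ln|\mathcal B|\ge m(\iota-4\rho)-2\ln Q.\tag{8}$$
By Lemma 2, some code in this event has
$$\mathrm{EIG}(\mathcal D)\le24(1+p\ln A)e^{-\rho^2m/16}.$$
Since $p\le e^{cm}$, this is at most $e^{-cm}$ for $c$ small enough. ∎

## D Proof of Proposition 1

Let $\varphi$ and $\varphi_\beta$ be the densities of $\mathcal N(0,I_m)$ and $\mathcal N(0,\beta I_m)$. Draw $(\theta,Y)$, and then $X^1,\dots,X^J$ independently from the law of $X|\theta$. For each $m$-set $S$, put
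$$\hat f(y)=\frac12\varphi_\beta(y)+\frac1{2J}\sum_{j=1}^J\varphi(y-X^j_S),\qquad Z_S=\ln\frac{\hat f(Y_S)}{\varphi_\beta(Y_S)}.$$
If $f$ is the density of $Y_S|\theta$, then $I(\theta;Y_S)-\mathbb EZ_S=\mathbb E\ln(f/\hat f)(Y_S)\ge0$.

To bound this bias, put
$$\psi(y,x)=\min\{\varphi(y-x),\,e^{m\iota}\varphi_\beta(y)\},\qquad f_1(y)=\mathbb E[\psi(y,X_S)|\theta].$$
The log-sum inequality gives
$$\mathbb E\ln\frac f{f_1}(Y_S)\le\mathbb E\Big(\frac{\|Y_S\|^2}{2\beta}-\frac{\|\varepsilon_S\|^2}2\Big)_+\le\sqrt m.$$

Let $t=\max(1,e^{m\iota}/J)$, and let $X^0$ be one more conditional draw. Then $2tJ\hat f(y)\ge\sum_{j=0}^J\psi(y,X_S^j)$. By exchangeability, for fixed $y$,
$$\mathbb E\big[f_1(y)/\hat f(y)\,\big|\,\theta\big]=\mathbb E\big[\psi(y,X^0_S)/\hat f(y)\,\big|\,\theta\big]\le2t.$$
By Jensen's inequality, the bias is at most $(m\iota-\ln J)_++\ln2+\sqrt m$.

Since $-\ln2\le Z_S\le m\iota+\|Y_S\|^2/(2\beta)$, the variable $Z_S$ has subexponential norm $O_\beta(m)$. Average $L=\lceil m^2\ln p\rceil$ independent copies. By Bernstein's inequality, the expected maximal deviation over the at most $p^m$ sets is $O_\beta(\sqrt m)$.

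Select the set with the largest average, with $J=\lfloor Q/L\rfloor-1$. This proves the claim when $Q\ge3L$. Otherwise the bound $\mathrm{OPT}_m\le m\iota$ suffices. ∎

## E Proof of Corollary 1

Take the planted model of Section C and put $\sigma^2=(\alpha-1)\beta/(1+\rho)$. Draw a list of $\lceil n\rceil$ independent $\mathcal N(0,\sigma^2I_p)$ vectors.

Let $V$ be independent of $(\theta,\eta,Y)$. Outside $S$ it equals a uniformly chosen vector of the list, and on $S$ it is a fresh $\mathcal N(0,\sigma^2I_m)$ vector. The new model has $\theta'=(\theta,V)$ and $Y'=Y+V$.

By Chebyshev's inequality, $\mathrm{Cov}(V)\preceq(1+\rho)\sigma^2I_p$ except with probability $O(p^2/n)$. Then $\mathrm{Cov}(Y')\preceq\alpha\beta I_p$. Since $\mathcal I_{Y'}\preceq\beta^{-1}I_p$, we get $\alpha_i\le\alpha$. The $\beta_i$ are unchanged.

The chain rule gives
$$\mathrm{EIG}'(W)=I(V;W^\top Y')+\mathrm{EIG}(W).$$
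For the sensors $S$, the first term equals $\frac m2\ln(1+\sigma^2/\beta)\ge\frac m2(\ln\alpha-\rho)$. For any $W$ with orthonormal columns, conditioning on the list index gives
$$I(V;W^\top Y')\le\ln\lceil n\rceil+\frac\alpha2\sum_{i\in S}(WW^\top)_{ii}.$$

Two of the $Q$ draws use the same list index with probability at most $e^{-2\rho m}$. Outside this event, the draws of $V$ can be coupled with independent Gaussians that are independent of $(S,\mathcal C)$. With those Gaussians, the strategy becomes a strategy for the model of Section C.

For its output, Lemma 2 bounds $\mathbb E[\mathrm{EIG}(W)]$, and Lemma 1 gives
$$\mathbb E\sum_{i\in S}(WW^\top)_{ii}\le mk/p+4me^{-\rho m}.$$
All these quantities are $O(p)$ on the exceptional event. For small $c$, it follows that $\mathbb E[\mathrm{EIG}'(W)]\le2\ln Q+3\rho m$.

The covariance bound and (8) hold together except with probability $O(p^2e^{-\rho m})$. Some model satisfying both therefore has $\mathrm{EIG}'(\mathcal D)\le2\ln Q+4\rho m$. Its regret is at least $\frac m2\ln(\alpha\beta)-9\rho m-4\ln Q$. ∎

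## F Proof of Theorem 2.2

Draw $g_1,\dots,g_M$ uniformly and independently, and draw an independent planted code. Let $\ell(v;y)$ be the log-likelihood ratio of $m$ sensor outputs $y$ under the input $v$, relative to a uniform input. Decode $\theta$ as the unique $j$ such that
$$\ell((g_j)_S+v;Y_S)>m(\iota_A-\rho)\quad\text{for some }v\in\mathcal B.$$

The true input is uniform. Its score is a sum of $m$ independent identically distributed terms with mean $\iota_A$, each satisfying $\mathbb Ee^{-\ell}=1$. By Chernoff's bound, it misses the threshold with probability at most $e^{-c_1m}$, where $c_1=c_1(\beta,\delta)>0$.

For $j\ne\theta$, the word $(g_j)_S+v$ is uniform and independent of $Y_S$. By Markov's inequality, it passes with probability at most $e^{-m(\iota_A-\rho)}$. Since $Mn\le2e^{m(\iota-8\rho)}$, the mean error probability is at most $e^{-c_1m}+2e^{-6\rho m}$.

By Markov's inequality, there is a realization with $\mathcal C\neq\emptyset$ in which the error probability, $\mathrm{EIG}(\mathcal D)$ and $|\mathcal C|$ are each at most ten times their means. Fano's inequality gives item 1, and Lemma 2 gives item 3. Finally,
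$$I(\theta,\eta;Y)\le\ln(10MN)\le\ln20+(1-\delta)m\iota+k(\iota+2\rho),$$
which gives item 2. ∎

## G Proof of Corollary 2

Use the models of Theorem 2.2, with $\beta=2$ and accuracy parameter $1/2$, on $p'=\lceil\delta p/4\rceil$ sensors and with $M=p-p'$. Let $c'$ be the constant of that theorem. Its hypotheses hold when $c$ is small enough.

Add $M$ sensors with unit Gaussian noise. Added sensor $j$ measures $\zeta\mathbf 1_{\theta=j}$, where $\zeta\sim\mathcal N(0,e^{2H}-1)$ is a new independent parameter. Put $\vartheta=(\theta,\eta,X,\zeta)$.

For any policy, the chain rule gives
$$I(\vartheta;R)=I(\theta,\eta,X;R)+H\cdot\mathbb P(\text{added sensor }\theta\text{ is read}).$$
The first term is at most $\ln M+\frac12\mathbb E\|X\|^2$, which is bounded independently of $H$ and of the code. Reading $S$ and then the decoded added sensor gains at least $(1-e^{-c'm})H$.

Define a strategy $\mathcal D'$ for the original model as follows. It runs $\mathcal D$, answers requests for added sensors with pure noise, and simulates oracle calls by integrating out $X$ and $\zeta$. The two runs agree until added sensor $\theta$ is requested. Choose the model by applying Theorem 2.2 to $\mathcal D'$.

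The list of at most $k$ added sensors requested in this run is conditionally independent of $\theta$ given the record of $\mathcal D'$. By Pinsker's inequality, it contains $\theta$ with probability at most $k/M+e^{-c'm/2}$. The result follows by taking $c$ small and $H$ large. ∎

## H Proof of Theorem 2.3

We use the hardness of Label Cover [1, 7, 20], in the manner of the Min-Rep reduction [12]. An instance is a simple biregular bipartite graph with maps $\pi_e:\{1,\dots,L\}\to\{1,\dots,L\}$ on its edges $e\in E$. A labelling $a$ satisfies $e=(x,x')$ if $\pi_e(a(x))=a(x')$. For every $\gamma>0$ there is an $L$ for which it is NP-hard to distinguish satisfiable instances from those in which no labelling satisfies more than a fraction $\gamma$ of the edges.

Duplicating vertices and labels preserves this value. We may thus assume that both sides have $n_0$ vertices, that $|E|$ is large and that $L$ is a square.

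**The model.** Let $b=\lceil C_0L\ln|E|\rceil$, with $C_0$ an absolute constant, and let $\tau=1/(2\sqrt L)$. Sensors are indexed by triples $(x,a,j)$ of a vertex, a label and $j\in\mathbb Z_b$. Put $m=2n_0b$.

Let $\theta=e=(x,x')$ be a uniform edge. The auxiliary parameter consists of a uniform shift $t\in\mathbb Z_b$ and independent of it a sign vector $(s_{aj})$. The latter is made of the first $Lb$ entries of a uniform row of a Hadamard matrix of order at most $2Lb$, so its second-moment matrix is the identity. With $\mathbf e$ denoting canonical vectors, set
$$F=\sum_{a,j}s_{aj}\,\mathbf e_{x,a,j}\,\mathbf e_{x',\pi_e(a),j+t}^\top,\qquad Y|\theta,\eta\sim\mathcal N\big(0,\,2I_p+2\tau(F+F^\top)\big).$$
Since $\|F+F^\top\|\le\sqrt L$, the covariance lies between $I_p$ and $3I_p$.

**Satisfiable instances.** Read the sensors $(x,a(x),j)$ of a satisfying labelling. For each candidate edge, shift and sign vector, compute
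$$\frac1{2b}\sum_js_{a(x)j}\,Y_{x,a(x),j}\,Y_{x',a(x'),j+t}.$$
For the true candidate this is an average of $b$ independent subexponential terms with mean $\tau$. For a candidate with a wrong edge it is such an average with mean zero.

Threshold at $\tau/2$. By Bernstein's inequality, the edge is identified except with probability at most $2|E|Lb^2e^{-c_0b\tau^2}$, where $c_0>0$ is absolute. This is at most $1/|E|$ for $C_0$ and $|E|$ large. By Fano's inequality, the EIG is at least $H(\theta)-\delta$.

**Unsatisfiable instances.** Let $W$ have at most $Km$ orthonormal columns. Let $d_{x,a,j}$ be the diagonal entries of $WW^\top$, and put $q_{xa}=b^{-1}\sum_jd_{x,a,j}$.

Since $z-\ln(1+z)\le z^2$ for $|z|\le1/2$, the Kullback–Leibler divergence of $W^\top Y|\theta,\eta$ from $\mathcal N(0,2I)$ is at most $2\tau^2\|W^\top FW\|_F^2$. Averaging over the signs and then the shift gives
$$2\tau^2\,\mathbb E_\eta\|W^\top FW\|_F^2=\frac b{2L}\sum_aq_{xa}q_{x'\pi_e(a)}\le C_0\ln|E|\sum_aq_{xa}q_{x'\pi_e(a)}.$$

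Call a vertex *heavy* if $\sum_aq_{xa}>r:=6K/\delta$. Since $\sum_{x,a}q_{xa}\le2n_0K$, at most a fraction $\delta/3$ of the edges meet a heavy vertex.

Give each other vertex, independently, the label $a$ with probability at least $q_{xa}/r$. This labelling satisfies at most $\gamma|E|$ edges. Hence the sum of $\sum_aq_{xa}q_{x'\pi_e(a)}$ over the remaining edges is at most $r^2\gamma|E|$.

Conditioning on whether $\theta$ meets a heavy vertex, we obtain
$$\mathrm{EIG}(W)\le\ln2+(\delta/3+C_0r^2\gamma)\ln|E|.$$
For $\gamma=\delta/(3C_0r^2)$ and $|E|$ large, this is at most $\delta H(\theta)$. ∎

## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM 45 (1998).
2. R. Bruno and U. Vaccaro, *The information bottleneck and the privacy funnel are NP-hard*, arXiv:2610.22272 (2026).
3. C. Canonne, D. Ron and R. Servedio, *Testing probability distributions using conditional samples*, SIAM J. Comput. 44 (2015).
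4. S. Chakraborty, E. Fischer, Y. Goldhirsh and A. Matsliah, *On the power of conditional samples in distribution testing*, SIAM J. Comput. 45 (2016).
5. M. Chen, W. Carson, M. Rodrigues, R. Calderbank and L. Carin, *Communications inspired linear discriminant analysis*, arXiv:1206.6397 (2012).
6. M. Doumbouya, A. Vidard and O. Zahm, *Certified Bayesian optimal experimental design: from Expected Information Gain to Signal-to-Noise Ratio*, arXiv:2609.32282 (2026).
7. U. Feige, *A threshold of ln n for approximating set cover*, J. ACM 45 (1998).
8. A. Foster et al., *Variational Bayesian optimal experimental design*, NeurIPS (2019).
9. A. Foster, D. Ivanova, I. Malik and T. Rainforth, *Deep adaptive design: amortizing sequential Bayesian experimental design*, ICML (2021).
10. D. Foster, H. Karloff and J. Thaler, *Variable selection is hard*, COLT (2015).
11. X. Huan, J. Jagalur and Y. Marzouk, *Optimal experimental design: formulations and computations*, Acta Numerica 33 (2024).
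12. G. Kortsarz, *On the hardness of approximating spanners*, Algorithmica 30 (2001).
13. A. Krause and C. Guestrin, *Near-optimal nonmyopic value of information in graphical models*, UAI (2005).
14. A. Krause and C. Guestrin, *Optimal value of information in graphical models*, J. Artificial Intelligence Res. 35 (2009).
15. F. Li, *Mutual information estimation via triangular transport maps: finite sample guarantees and sample allocation*, arXiv:2611.00471 (2026).
16. C. Maddison, D. Tarlow and T. Minka, *A∗ sampling*, NeurIPS (2014).
17. D. McAllester and K. Stratos, *Formal limitations on the measurement of mutual information*, AISTATS (2020).
18. G. Nemhauser, L. Wolsey and M. Fisher, *An analysis of approximations for maximizing submodular set functions I*, Math. Programming 14 (1978).
19. L. Ozarow and A. Wyner, *Wire-tap channel II*, AT&T Bell Lab. Tech. J. 63 (1984).
20. R. Raz, *A parallel repetition theorem*, SIAM J. Comput. 27 (1998).
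21. Z. Svitkina and L. Fleischer, *Submodular approximation: sampling-based algorithms and lower bounds*, SIAM J. Comput. 40 (2011).
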